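\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dom}{\operatorname{dom}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]

\title{Sharp integrability of the metric for convergence of the proximal point method on Riemannian manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how singular the metric in the subproblems of the exact proximal point method may be. The manifold is complete, of dimension $n\geq2$, the proximal parameters stay away from $0$ and $+\infty$, and the subproblems use a quasi distance dominated by a weighted length $\int W\,ds$ with $W\in L^p_{\rm loc}$. For $2n\leq p<\infty$, we prove that bounded sequences converge to a critical point if the objective is lower semicontinuous, bounded from below and satisfies the Kurdyka-\L ojasiewicz inequality with $\varphi'\in L^q$, where $q=(p-n)/(p-2n+1)$. For each nonconstant subanalytic objective which is bounded from below and has locally Lipschitz gradient, we find the exact range of $p$: this conclusion holds for all such quasi distances if and only if $p\geq2n$ and the \L ojasiewicz exponent is less than $1/q$ outside a locally finite set. When only the second condition fails, we construct a conformal metric, smooth outside an arc, for which the iterates accumulate on the whole arc.
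\end{abstract}

\section{Introduction}

Let $M$ be a complete Riemannian manifold of dimension $n\geq 2$, with distance $d$. We are concerned with the problem
\[
\min\{f(x):\ x\in M\},
\]
where $f:M\to\mathbb{R}\cup\{+\infty\}$ is proper, lower semicontinuous and bounded from below. Fix $0<\bar\lambda\leq\tilde\lambda<+\infty$. Given a quasi distance $D$ on $M$, a {\it proximal sequence} starts at a point $x^0\in\dom f$ and satisfies
\begin{equation}\label{eq:prox}
x^{k+1}\in\operatorname{argmin}_{y\in M}\Big\{f(y)+\frac{\lambda_k}{2}D^2(y,x^k)\Big\},\qquad \lambda_k\in[\bar\lambda,\tilde\lambda].
\end{equation}
For $D=d$, Ferreira and Oliveira \cite{FO} proved convergence for convex functions with minimizers on Hadamard manifolds. In $\mathbb{R}^n$, Attouch and Bolte \cite{AB} and Attouch et al.\ \cite{ABS} proved convergence of bounded sequences with the Kurdyka-\L ojasiewicz (KL) inequality in place of convexity, and Moreno et al.\ \cite{MOS} allowed quasi distances equivalent to the norm. Bento et al.\ \cite{BCO} carried this analysis to complete manifolds, with no condition on the curvature and with a quasi distance $D$ which may differ from $d$.

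In \cite{BCO}, the two geometries are tied together by the relative error condition
\begin{equation}\label{eq:H2}
\dist(0,\partial f(x^{k+1}))\leq C\,D(x^{k+1},x^k).
\end{equation}
Conditions of this kind also underlie recent abstract schemes; see Bento et al.\ \cite{BMMN}. For bounded proximal sequences, \eqref{eq:H2} holds if $D$ comes from a second Riemannian metric with locally bounded coefficients. It can be lost if the coefficients are unbounded. The metric space theory of Bolte et al.\ \cite{BDLM}, Lewis and Tian \cite{LT} and Dello Schiavo et al.\ \cite{DMP} does not settle this case, because it assumes the KL inequality for the slope relative to $D$. For the conformal metric $W^2\langle\cdot,\cdot\rangle$ that slope is $\|\grad f\|/W$, so the inequality is not automatically inherited from $f$.

This leads to the first question.
\vspace{0.3cm}

{\bf Problem 1.} {\it Does convergence to a critical point persist if the factor $W$ by which $D$ stretches lengths is only in $L^p_{\rm loc}$?}
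\vspace{0.3cm}

Singular metrics are known to affect gradient curves. Dinh et al.\ \cite{DKO} showed that sub-Riemannian gradient curves of a polynomial can accumulate on a closed curve, and Grandjean \cite{G} found a singular plane metric with spiralling gradient curves. In both cases the metric turns the gradient. A conformal change only reparametrizes the gradient curves, so one might expect it to be harmless.
\vspace{0.3cm}

{\bf Problem 2.} {\it For a given analytic function, can a conformal change of metric destroy the convergence of \eqref{eq:prox}, and for which $p$ can the factor be taken in $L^p_{\rm loc}$?}
\vspace{0.3cm}

Theorem~\ref{th:conv} answers Problem 1 positively when $p\geq2n$ and the desingularizing functions satisfy $\varphi'\in L^q$, $q=(p-n)/(p-2n+1)$. Theorem~\ref{th:div} gives the matching conformal examples. Together they yield our main result, Theorem~\ref{th:main}:

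{\it Let $f$ be nonconstant, subanalytic and bounded from below, with locally Lipschitz gradient. Bounded proximal sequences converge to a critical point for all quasi distances of class $L^p$ if and only if $p\geq2n$ and
\[
p>n+\frac{n-1}{1-\theta_f(x)}
\]
outside a locally finite set of points $x$, where $\theta_f$ is the \L ojasiewicz exponent.}

For a nonconstant linear least squares problem in $\mathbb{R}^n$ with more than one solution, the condition is $p>3n-2$.

The two halves of the proof reflect the same mechanism. A step can be short only if $W$ is large near the iterate, and we show that different short steps use essentially different parts of $\int W^p$. In the examples we spend this integral on a sequence of small pits, joined by cheap paths which first go uphill, and the iterates hop from pit to pit.

Section~\ref{sec2} fixes the geometric setting. Section~\ref{sec3} recalls the KL inequality and describes a subanalytic function near the points with a large exponent. The convergence theorem is proved in Section~\ref{sec4}, the examples are built in Section~\ref{sec5}, and the two are combined in Section~\ref{sec6}.

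\section{Preliminaries on Riemannian metrics and quasi distances}\label{sec2}

Throughout, $M$ is connected and complete, its metric is smooth and $n=\dim M\geq2$. Balls $B(x,r)$, gradients, arc length $ds$ and the spaces $L^p$ refer to this metric, and $p$ is finite. Curves are Lipschitz. By the Hopf-Rinow theorem, closed bounded sets are compact.

As in \cite{BCO}, a {\it quasi distance} is a map $D:M\times M\to\mathbb{R}_+$ which satisfies the triangle inequality and for which $D(x,y)=D(y,x)=0$ is equivalent to $x=y$.

\begin{definition}
A quasi distance $D$ is of class $L^p$ if there is a Borel function $W:M\to[0,+\infty]$ in $L^p_{\rm loc}$ such that
\begin{equation}\label{eq:upper}
D(x,y)\leq\int_\gamma W\,ds\qquad\mbox{for every curve $\gamma$ joining $x$ and $y$.}
\end{equation}
\end{definition}

No lower bound on $D$ is required. The definition covers distances of Riemannian or Finsler metrics whose norm is at most $W\|\cdot\|$.

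We call $\int_\gamma W\,ds$ the {\it cost} of $\gamma$, and write $D_W(x,y)$ for the infimum of the costs of curves joining $x$ and $y$. If $W\geq1$ and $D_W$ is finite, then $D_W$ is a distance and $D_W\geq d$. If $W$ is also lower semicontinuous, the infimum is attained, by the Arzel\`a-Ascoli theorem and the lower semicontinuity of the cost.

The next lemma is Morrey's classical estimate, written for curves.

\begin{lemma}\label{lem:morrey}
Let $p>n$. Every point of $M$ has a bounded neighborhood $U$ and a constant $C$ such that, for distinct $x,y\in U$ and every Borel function $h\geq0$,
\[
\inf_\gamma\int_\gamma h\,ds\leq C\,d(x,y)^{1-n/p}\,\|h\|_{L^p(B(x,Cd(x,y)))},
\]
where $\gamma$ ranges over the curves joining $x$ and $y$.
\end{lemma}
\begin{proof}
Using a bi-Lipschitz chart, we may work in $\mathbb{R}^n$. Put $s=|x-y|$. Integrate $h$ along the broken line $[x,z]\cup[z,y]$ and average over $z\in B(x,s)$. In polar coordinates about $x$ and $y$, the average is at most a constant times
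\[
\int_{B(x,3s)}h(z)\big(|z-x|^{1-n}+|z-y|^{1-n}\big)\,dz.
\]
Since $p>n$, H\"older's inequality gives the result.
\end{proof}

Let $D$ be of class $L^p$ with $p\geq2n$, and set $\rho(x,y)=\max\{D(x,y),D(y,x)\}$. Then $\rho$ is a distance and satisfies \eqref{eq:upper}. Lemma~\ref{lem:morrey} and the triangle inequality show that $D$ and $\rho$ are continuous. Since the $L^p$ norm of $W$ on shrinking balls tends to zero, we also have
\begin{equation}\label{eq:small}
\rho^2(y,x)=o(d(y,x))\qquad\mbox{as } y\to x.
\end{equation}

\section{Kurdyka-\L ojasiewicz inequality and \L ojasiewicz exponents}\label{sec3}

We denote by $\partial f$ the limiting subdifferential, see \cite[Section 3]{BCO}, and call $x$ critical if $0\in\partial f(x)$. Two standard facts are needed for $x\in\dom f$. They follow, in normal coordinates at $x$, from \cite[8.5, 10.1 and 10.10]{RW}.
\begin{itemize}
\item[{\bf F1.}] If $f(y)\geq f(x)-o(d(y,x))$ as $y\to x$, then $x$ is critical.
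\item[{\bf F2.}] If $c>0$ and $x$ is a local minimizer of $f+c\,d(\cdot,x)$, then $\dist(0,\partial f(x))\leq c$.
\end{itemize}

\begin{definition}
Let $\varphi:[0,\eta)\to\mathbb{R}_+$ be continuous and concave, with $\varphi(0)=0$, and of class $C^1$ with $\varphi'>0$ on $(0,\eta)$. We say that $f$ has the KL property at $\bar x$ with desingularizing function $\varphi$ if
\[
\varphi'(f(x)-f(\bar x))\,\dist(0,\partial f(x))\geq1
\]
for all $x$ near $\bar x$ with $0<f(x)-f(\bar x)<\eta$.
\end{definition}

Whenever $f$ is called subanalytic, $M$ is understood to be a real analytic manifold and $f$ to be real valued with subanalytic graph. Analytic functions and semialgebraic functions are examples. If such an $f$ is $C^1$, the \L ojasiewicz inequality \cite[Theorem 3.1]{BDL} gives, for each $\bar x$, constants $\nu\in(0,1)$ and $C$ with
\begin{equation}\label{eq:loj}
|f(x)-f(\bar x)|^\nu\leq C\|\grad f(x)\|\qquad\mbox{for $x$ near $\bar x$.}
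\end{equation}
The {\it \L ojasiewicz exponent} $\theta_f(\bar x)$ is the infimum of the $\nu\in(0,1)$ for which $f$ has the KL property at $\bar x$ with $\varphi$ a multiple of $t^{1-\nu}$. Only points with $f(x)>f(\bar x)$ enter this definition. The exponent lies in $[0,1)$ and vanishes at noncritical points.

The following lemma provides a one-parameter family of curves along which the gradient is small, similar to the talwegs of \cite{BDLM}. Reading exponents from a resolution of singularities is a known technique; see Feehan \cite{F}. We use two results of Bierstone and Milman \cite[Theorem 0.1 and Corollary 4.9]{BM}.
\begin{itemize}
\item A compact subanalytic set is the image of a compact analytic manifold under an analytic map.
\item An analytic function on a manifold, not identically zero on any component, becomes locally a monomial times a nonvanishing function after composition with a suitable proper surjective analytic map from another manifold.
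\end{itemize}

\begin{lemma}\label{lem:sheet}
Let $f$ be subanalytic and $C^1$, and let $\theta_0\in(0,1)$. Suppose that $\{\theta_f\geq\theta_0\}$ is not locally finite. Then there are $\theta\in[\theta_0,1)$, $c\in\mathbb{R}$, an integer $a\geq1$, constants $t_0,C>0$ and an analytic map $\Psi:[0,t_0]^2\to M$ such that
\begin{itemize}
\item[(i)] $f(\Psi(t,\sigma))=c+\sigma^a$;
\item[(ii)] $C^{-1}\sigma^{a\theta}\leq\|\grad f(\Psi(t,\sigma))\|\leq C\sigma^{a\theta}$;
\item[(iii)] $|t-t'|\leq C\,d(\Psi(t,\sigma),\Psi(t',\sigma'))$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\bar x$ be an accumulation point of $\{\theta_f\geq\theta_0\}$, and assume that $c:=f(\bar x)=0$. In an analytic chart, take a closed ball $B$ about $\bar x$ on which \eqref{eq:loj} holds. Then $f$ vanishes at all its critical points in $B$. In particular it vanishes on the infinite set $S=\{\theta_f\geq\theta_0\}\cap\operatorname{int}B$. On $B$, the norm of the Euclidean gradient $\nabla f$ is comparable with $\|\grad f\|$.

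The set $\{(x,f(x),|\nabla f(x)|^2):x\in B\}$ is compact and subanalytic. Hence it is the image of a compact analytic manifold $N$ under an analytic map $(\pi,F,Q)$. Note that $Q=0$ implies $F=0$. Discard the components where $F\equiv0$ and apply the second result above to $FQ$. The factors of a monomial are monomials up to units. So we may assume that $N$ is covered by finitely many open coordinate cubes, centered at $0$, on which
\[
F=F_0\prod_i y_i^{\alpha_i},\qquad Q=Q_0\prod_i y_i^{\beta_i},
\]
with $F_0,Q_0$ analytic and nowhere zero. Here $\beta_i>0$ implies $\alpha_i>0$. Choose $\nu\in(0,\theta_0)$ larger than all the ratios $\beta_i/(2\alpha_i)$ that are less than $\theta_0$.

Let $x\in S$. Since $\theta_f(x)>\nu$, there are $x_j\to x$ with $f(x_j)>0$ and $|\nabla f(x_j)|/f(x_j)^\nu\to0$. Lift these points to $N$. Along a subsequence, the lifts converge to a point $y^*$ of one cube and lie in the closure of one open orthant $O$ of that cube on which $F>0$. As $Q/F^{2\nu}\to0$ along the lifts, some index $i$ has $y_i^*=0$ and $\beta_i>2\nu\alpha_i$. Therefore $\alpha_i>0$ and $\beta_i/(2\alpha_i)\geq\theta_0$. Moreover, $x$ is in the closure of the image under $\pi$ of the open facet $\{y_i=0\}$ of $O$.

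There are finitely many facets and $S$ is infinite, so $\pi$ is nonconstant on one of the facets thus obtained. Take a point $y^\circ$ of it and a tangent vector $\xi$ to it with $d\pi_{y^\circ}(\xi)\neq0$. Let $\zeta$ be the $i$-th coordinate vector, with the sign that points into $O$, and put
\[
\Psi_0(t,\sigma)=\pi(y^\circ+t\xi+\sigma\zeta),\qquad a=\alpha_i,\qquad\theta=\beta_i/(2\alpha_i).
\]
Near the origin, $f\circ\Psi_0=\sigma^aG$ with $G$ analytic and positive, and $\Psi_0$ satisfies (ii) for $\sigma\geq0$.

Some component $\psi$ of $\Psi_0$ has $\partial_t\psi(0,0)\neq0$. Thus $(t,\sigma)\mapsto(\psi-\psi(0,0),\sigma G^{1/a})$ is a local analytic diffeomorphism which preserves the sign of $\sigma$. Composing $\Psi_0$ with its inverse gives (i), (ii) and (iii). Finally, $\theta<1$ by \eqref{eq:loj} at $\Psi(0,0)$.
\end{proof}

\section{A convergence result for quasi distances of class $L^p$}\label{sec4}

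In this section $f$ is proper, lower semicontinuous and bounded from below, $D$ is a quasi distance of class $L^p$ with $p\geq2n$, and
\begin{equation}\label{eq:q}
q=\frac{p-n}{p-2n+1}.
\end{equation}

\begin{theorem}\label{th:conv}
Suppose that, at each critical point outside a countable set $E$, $f$ has the KL property with a function $\varphi$ such that $(\varphi')^q$ is integrable near $0$. Then every bounded proximal sequence converges to a critical point of $f$. If the limit is not in $E$, then $\sum_kD(x^{k+1},x^k)<+\infty$.
\end{theorem}

The proof rests on two lemmas. Fix a bounded proximal sequence and put $\Delta_k=f(x^k)-f(x^{k+1})$. From \eqref{eq:prox},
\begin{equation}\label{eq:dec}
\frac{\bar\lambda}{2}D^2(x^{k+1},x^k)\leq\Delta_k,
\end{equation}
\begin{equation}\label{eq:opt}
f(x^{k+1})-f(y)\leq\frac{\tilde\lambda}{2}\rho^2(y,x^k),\qquad y\in M.
\end{equation}
In particular, $f(x^k)$ decreases to a finite limit and $D(x^{k+1},x^k)\to0$.

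\begin{lemma}\label{lem:crit}
Every accumulation point $\bar x$ of $\{x^k\}$ is critical, and $f(x^k)\to f(\bar x)$.
\end{lemma}
\begin{proof}
Lower semicontinuity, \eqref{eq:opt} and the continuity of $\rho$ give
\[
f(\bar x)\leq\lim_kf(x^k)\leq f(y)+\frac{\tilde\lambda}{2}\rho^2(y,\bar x),\qquad y\in M.
\]
The choice $y=\bar x$ proves the second assertion. The first follows from \eqref{eq:small} and {\bf F1}.
\end{proof}

\begin{lemma}\label{lem:local}
Let $\bar x\notin E$ be an accumulation point of $\{x^k\}$. Under the assumptions of Theorem~\ref{th:conv}, there is an open ball $B$ about $\bar x$ such that
\begin{equation}\label{eq:local}
\sum_{k:\ x^k\in B}\sqrt{\Delta_k}<+\infty.
\end{equation}
\end{lemma}
\begin{proof}
Take $B=B(\bar x,r)$, where the KL inequality and Lemma~\ref{lem:morrey} both hold on $B(\bar x,2r)$. It suffices to consider large $k$ with $x^k\in B$ and $\Delta_k>0$. Put $e_k=f(x^k)-f(\bar x)$, let $\hat e_k$ be the integer power of $2$ in $(e_k/4,e_k/2]$, and set $g_k=1/\varphi'(\hat e_k)$.

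If $\Delta_k>e_k/4$, then $e_{k+1}<3e_k/4$. Since $\Delta_k\leq e_k$, these indices contribute a finite sum to \eqref{eq:local}. So do the indices with $\sqrt{\Delta_k}>g_k^q$, because for them
\[
\sqrt{\Delta_k}\leq\Delta_k\,\varphi'(\hat e_k)^q\leq\int_{e_{k+1}}^{e_k}\varphi'(t/4)^q\,dt.
\]
Let $I$ be the set of remaining indices, so that
\begin{equation}\label{eq:I}
\Delta_k\leq e_k/4,\qquad\sqrt{\Delta_k}\leq g_k^q,\qquad k\in I.
\end{equation}

For $k\in I$, we first find a nearby point with a lower value, by the usual variational argument for error bounds (see Ioffe \cite{I}). Let $y^k$ minimize the coercive lower semicontinuous function
\[
\max\{f,\ f(x^k)-2\Delta_k\}+\frac{g_k}{2}\,d(\cdot,x^k).
\]
Comparison with $x^k$ gives $f(y^k)\leq f(x^k)$ and
\begin{equation}\label{eq:near}
d(y^k,x^k)\leq4\Delta_k/g_k\leq4\hat e_k\varphi'(\hat e_k)\leq4\varphi(\hat e_k)<r.
\end{equation}
Suppose that $f(y^k)>f(x^k)-2\Delta_k$. By lower semicontinuity, $y^k$ is then a local minimizer of $f+(g_k/2)d(\cdot,y^k)$, and {\bf F2} gives $\dist(0,\partial f(y^k))\leq g_k/2$. But $f(y^k)-f(\bar x)>\hat e_k$, so the KL inequality gives $\dist(0,\partial f(y^k))\geq g_k$. This contradiction shows that $f(y^k)\leq f(x^k)-2\Delta_k$.

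By \eqref{eq:opt}, $\rho^2(y^k,x^k)\geq2\Delta_k/\tilde\lambda$. Thus $y^k$ lies outside the open set
\[
A_k=\{y\in M:\ \rho^2(y,x^k)<\Delta_k/(4\tilde\lambda)\}.
\]
Any curve from $x^k$ to $y^k$ costs at least $(\Delta_k/(4\tilde\lambda))^{1/2}$ before it first leaves $A_k$. Apply Lemma~\ref{lem:morrey} to $h=W\mathbf{1}_{A_k}$ and use \eqref{eq:near}. We obtain
\begin{equation}\label{eq:mass}
\Delta_k^{p/2}\leq C\,(\Delta_k/g_k)^{p-n}\,\mu(A_k),
\end{equation}
where $C$ is independent of $k$ and $\mu$ is the finite measure with density $W^p$ on a fixed bounded neighborhood of $\bar x$. Put $b=p-2n+1$, so that $qb=p-n$. Then \eqref{eq:mass} reads
\[
\sqrt{\Delta_k}\leq C\,\omega_k\,\mu(A_k),\qquad\omega_k:=\big(\sqrt{\Delta_k}/g_k^q\big)^b.
\]
It remains to prove that $\sum_{k\in I}\omega_k\mathbf{1}_{A_k}$ is a bounded function, since integration against $\mu$ then gives \eqref{eq:local}.

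Fix $y\in M$ and let $I_y=\{k\in I:y\in A_k\}$. For $k<j$ in $I_y$, inequality \eqref{eq:opt} at the point $x^j$ yields
\begin{equation}\label{eq:overlap}
e_{k+1}-e_j\leq\tilde\lambda\big(\rho^2(y,x^k)+\rho^2(y,x^j)\big)<\frac{\Delta_k+\Delta_j}{4}.
\end{equation}
With \eqref{eq:I}, this gives $e_j\geq5e_k/8$. Hence $g_k$ takes at most two values on $I_y$.

Let $g$ be one of them and let $m\geq0$ be an integer. At most two indices $k\in I_y$ satisfy $2^{-m-1}<\Delta_k/g^{2q}\leq2^{-m}$. Indeed, for three such indices $k<i<j$, \eqref{eq:overlap} would give $\Delta_i\leq e_{k+1}-e_j<\Delta_i$. Therefore
\[
\sum_{k\in I_y}\omega_k\leq4\sum_{m\geq0}2^{-mb/2},
\]
which is finite and independent of $y$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:conv}}
Let $S$ be the set of points of $M$ having no open neighborhood $B$ which satisfies \eqref{eq:local}. It is closed and consists of accumulation points of $\{x^k\}$. By Lemma~\ref{lem:local}, $S\subset E$. So $S$ is compact and countable.

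Fix $z\in M$, put $u_k=D(x^k,z)$ and suppose that $\{u_k\}$ does not converge. The set $\{D(x,z):x\in S\}$ is compact and countable, so it misses some interval $[\alpha,\beta]$ with $\liminf u_k<\alpha<\beta<\limsup u_k$. The closure of $\{x^k:u_k\in[\alpha,\beta]\}$ is compact and disjoint from $S$. Covering it by finitely many sets satisfying \eqref{eq:local} and using \eqref{eq:dec}, we get
\[
\sum_{k:\ u_k\in[\alpha,\beta]}D(x^{k+1},x^k)<+\infty.
\]
On the other hand, $u_{k+1}-u_k\leq D(x^{k+1},x^k)\to0$. Hence each of the infinitely many passages of $u_k$ from below $\alpha$ to above $\beta$ contributes at least $\beta-\alpha-o(1)$ to this sum, a contradiction.

Thus $D(x^k,z)$ converges for every $z$. If $\bar x$ and $\hat x$ are accumulation points, the choices $z=\hat x$ and $z=\bar x$ give $D(\bar x,\hat x)=D(\hat x,\bar x)=0$, so $\bar x=\hat x$. The sequence therefore converges, and its limit is critical by Lemma~\ref{lem:crit}. The last assertion follows from Lemma~\ref{lem:local} and \eqref{eq:dec}. \qed

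\begin{remark}
By Lemma~\ref{lem:morrey}, $D$ is locally H\"older continuous. Using only this fact amounts to replacing $\mu(A_k)$ by a constant in \eqref{eq:mass}, and for $p>2n$ it leads to $(p-n)/(p-2n)$ in place of $q$. For $\varphi(t)=\sqrt t$ one would need $p>3n$ instead of $p>3n-2$. The optimal exponent comes from the bound on the overlap of the sets $A_k$.
\end{remark}

\section{Nonconvergent proximal sequences for conformal metrics}\label{sec5}

In this section $f$ is subanalytic, bounded from below and $C^1$ with locally Lipschitz gradient.

\begin{theorem}\label{th:div}
Let $p\geq2n$, let $q$ be given by \eqref{eq:q}, and suppose that $\{\theta_f\geq1/q\}$ is not locally finite. Then there are a compact analytic arc $\Gamma$ of critical points, a function $W\geq1$ in $L^p_{\rm loc}$ which is smooth on $M\setminus\Gamma$, and a nonempty open set $U$ with the following property. Every proximal sequence for $D=D_W$ with $x^0\in U$ is bounded, and its set of accumulation points is $\Gamma$.
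\end{theorem}

The function $W$ depends on $\bar\lambda$ and $\tilde\lambda$, but not on the choice of the $\lambda_k$ or of the minimizers in \eqref{eq:prox}.

\subsection{Construction of the metric}

Apply Lemma~\ref{lem:sheet} with $\theta_0=1/q$, assume that $c=0$, and put $\Gamma=\Psi([0,t_0]\times\{0\})$. By that lemma, $\Gamma$ is an arc on which $f$ and $\grad f$ vanish. Increasing $p$ only strengthens the conclusion. Since $1/q\leq\theta<1$, we may therefore assume that
\begin{equation}\label{eq:critical}
\theta(p-n)=p-2n+1.
\end{equation}

Let $L\geq1$ be a Lipschitz constant for $\grad f$ along geodesics within distance $2$ of the image of $\Psi$. As $f$ is bounded from below, we may enlarge $L$ so that
\begin{equation}\label{eq:taylor}
f(y)\geq f(z)-\|\grad f(z)\|\,d(y,z)-L\,d^2(y,z)
\end{equation}
for all $z$ in the image of $\Psi$ and all $y\in M$. Fix $H>\max\{64,2/\bar\lambda\}$ so large that
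\begin{equation}\label{eq:eps}
\varepsilon:=2L(200/H)^2\leq\bar\lambda/100.
\end{equation}

\noindent{\bf The pits.} Let $\Lambda=32\tilde\lambda+3$. For a small constant $\kappa>0$ and large $k$, define
\[
\delta_k=\frac{1}{k\log k\,\log\log k},\qquad e_k=\Lambda\sum_{i\geq k}\delta_i^2,\qquad\tau_k=\kappa\sum_{3\leq i<k}\delta_i,
\]
\[
t_k=\dist(\tau_k,2t_0\mathbb{Z}),\qquad z_k=\Psi(t_k,e_k^{1/a}),\qquad g_k=\|\grad f(z_k)\|,\qquad s_k=\delta_k^2/g_k.
\]
Then $f(z_k)=e_k$. Since $\tau_k\to+\infty$, the number $t_k$ moves back and forth through $[0,t_0]$ forever. Also $e_k\sim\Lambda k\delta_k^2$, and $g_k$ is comparable with $e_k^\theta$, where $0<\theta<1$. Hence
\begin{equation}\label{eq:orders}
\delta_k=o(g_k),\quad s_k=o(\delta_k),\quad g_k\delta_k=o(e_k),\quad e_k=o(\delta_k),\quad\sum_ke_k\log k<+\infty.
\end{equation}
We have $|t_{k+1}-t_k|\leq\kappa\delta_k$ and $e_k^{1/a}-e_{k+1}^{1/a}=O(e_k^{1/a}/k)=o(\delta_k)$. As $\Psi$ is Lipschitz, we can fix $\kappa$ so that $d(z_k,z_{k+1})\leq\delta_k$ for large $k$.

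From now on all indices are at least $k_0$, which is taken large enough for each of the asymptotic estimates below. In particular,
\begin{equation}\label{eq:gradbound}
\|\grad f\|\leq2g_k\qquad\mbox{on }B(z_k,10\delta_k).
\end{equation}

\noindent{\bf The ramps.} Let $v_k=\exp_{z_k}(\delta_k\grad f(z_k)/g_k)$, so that $f(v_k)\geq e_k+g_k\delta_k-L\delta_k^2$. Let $R_k$ be the union of the minimal geodesics from $z_k$ to $v_k$ and from $z_k$ to $v_{k-1}$. Their lengths are at most $\delta_k$ and $2\delta_{k-1}\leq3\delta_k$, respectively.

Since $g_{k-1}/g_k\to1$, the mean slope of $f$ along either geodesic is at least $(1/2-o(1))g_k$. The slope varies by at most $3L\delta_k=o(g_k)$ along it. Therefore
\begin{equation}\label{eq:ramp}
f(x)\geq e_k+\frac{g_k}{4}\,d(x,z_k),\qquad x\in R_k.
\end{equation}

\noindent{\bf The conformal factor.} On $M\setminus\Gamma$ put
\[
V(x)=H\max\left\{1,\ \sup_{k\geq k_0}\sqrt{\frac{g_k}{\max\{d(x,z_k),s_k\}}}\right\}.
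\]
The points $z_k$ accumulate only on $\Gamma$ and $g_k\to0$. So, locally, only finitely many terms matter, and $V$ is continuous.

Let $K_k$ be a compact neighborhood of $R_k$, disjoint from $\Gamma$, and so thin that each of its points is joined to $R_k$ by a curve in $M\setminus\Gamma$ with $\int2V\,ds\leq s_k/100$. Then $K_k\subset B(z_k,4\delta_k)$. Put $K=\bigcup_kK_k$ and $Z=K\cup\Gamma$. The set $Z$ is compact.

The union of the $R_k$ is closed in $M\setminus\Gamma$ and lies in the interior of $K$. A partition of unity thus gives a smooth function $W$ on $M\setminus\Gamma$ with
\[
1\leq W\leq2V,\qquad W=1\ \mbox{on every }R_k,\qquad W\geq V\ \mbox{on }M\setminus Z.
\]
Set $W=1$ on $\Gamma$, which makes $W$ lower semicontinuous, and let $D=D_W$. By construction,
\begin{equation}\label{eq:thin}
\mbox{for each $u\in K_k$ there is $u'\in R_k$ with }d(u,u')\leq D(u,u')\leq s_k/100.
\end{equation}
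Following the ramps from $u'$ to $z_k$, and then through $v_k$ to $z_{k+1}$, we obtain, for $u\in K_k$,
\begin{equation}\label{eq:cheap}
D(u,z_k)\leq\min\{4\delta_k,\ d(u,z_k)+s_k\},\qquad D(u,z_{k+1})\leq7\delta_k.
\end{equation}

\begin{lemma}\label{lem:Lp}
The function $W$ belongs to $L^p_{\rm loc}$.
\end{lemma}
\begin{proof}
The $k$-th term in the definition of $V$ exceeds $1$ only on $B(z_k,g_k)$. Since $p\geq2n$, we have $\max\{r,s_k\}^{-p/2}\leq s_k^{n-p/2}\max\{r,s_k\}^{-n}$. So the integral of the $p$-th power of that term over $B(z_k,g_k)$ is at most a constant times
\[
g_k^{p/2}s_k^{n-p/2}\big(1+\log(g_k/s_k)\big)=O\big(g_k^{p-n}\delta_k^{2n-p}\log k\big).
\]
By \eqref{eq:critical}, this is $O\big(e_k(e_k/\delta_k)^{p-2n}\log k\big)$, which is summable by \eqref{eq:orders}.
\end{proof}

It follows that $D$ is a finite continuous distance with $D\geq d$. In particular, the subproblems \eqref{eq:prox} have solutions.

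\subsection{Behavior of the proximal sequence}

We first show that it is expensive to gain anything by leaving $Z$.

\begin{lemma}\label{lem:escape}
Consider a curve of cost $w$ from $u\in Z$ to $y\in M$ which meets $Z$ at most at its endpoints. If $u\in\Gamma$, then $f(y)\geq-\varepsilon w^2$. If $u\in K_j$, then
\begin{equation}\label{eq:gain}
f(y)\geq e_j-2\delta_j^2-\varepsilon w^2\geq e_{j+1}-\varepsilon w^2.
\end{equation}
If $u\in K_j$, $r:=d(y,z_j)\geq s_j$ and $f(y)\leq e_j+g_jr/8$, then also
\begin{equation}\label{eq:escape}
w\geq\frac{H}{200}\sqrt{r\max\{r,g_j\}}.
\end{equation}
\end{lemma}
\begin{proof}
If $u\in\Gamma$, then \eqref{eq:taylor} gives $f(y)\geq-Ld^2(y,u)\geq-Lw^2/H^2\geq-\varepsilon w^2$.

Next we prove \eqref{eq:escape}. Suppose that $d(y,u)<r/100$. The point $u'$ of \eqref{eq:thin} then satisfies $d(y,u')<r/50$, so $49r/50<d(u',z_j)\leq3\delta_j$. By \eqref{eq:ramp} and \eqref{eq:gradbound},
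\[
f(y)\geq e_j+\frac{49}{200}g_jr-\frac{2}{50}g_jr>e_j+\frac{g_jr}{8},
\]
contrary to the hypothesis. Hence a final portion of the curve, of length at least $r/100$, lies within distance $r/100$ of $y$. On this portion $\max\{d(\cdot,z_j),s_j\}\leq2r$, and so $W\geq(H/2)\sqrt{\max\{r,g_j\}/r}$, except possibly at the endpoints. This gives \eqref{eq:escape}.

Finally we prove \eqref{eq:gain}. If $r<s_j$, then $f(y)\geq e_j-2g_js_j=e_j-2\delta_j^2$. If $f(y)>e_j+g_jr/8$, the first inequality is clear. In the remaining case, \eqref{eq:taylor} and \eqref{eq:escape} give
\[
e_j-f(y)\leq2Lr\max\{r,g_j\}\leq\varepsilon w^2.
\]
The second inequality in \eqref{eq:gain} holds because $\Lambda\geq2$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $x\in K_k$ and $\lambda\in[\bar\lambda,\tilde\lambda]$, and let $y$ minimize $f+(\lambda/2)D^2(\cdot,x)$ on $M$. Then $y\in K_j$ for some $j$ with $k<j<2k$.
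\end{lemma}
\begin{proof}
Put $\ell=D(y,x)$ and $m=f(y)+\lambda\ell^2/2$, and let $\gamma$ be a curve from $x$ to $y$ of cost $\ell$.

{\it Step 1: the curve is short.} Suppose that some $u\in K_j$ has $D(u,x)\leq\delta_j$. Then $D(z_{j+1},x)\leq8\delta_j$ by \eqref{eq:cheap}, and comparison with $z_{j+1}$ gives
\begin{equation}\label{eq:compare}
m\leq e_{j+1}+32\tilde\lambda\delta_j^2=e_j-3\delta_j^2.
\end{equation}
In particular, $m\leq e_k-3\delta_k^2$. Lemma~\ref{lem:escape}, applied from the last point of $\gamma$ in $Z$, gives $f(y)\geq-\varepsilon\ell^2$. Hence, by \eqref{eq:eps},
\begin{equation}\label{eq:short}
\ell^2\leq4e_k/\bar\lambda,\qquad\varepsilon\ell^2\leq e_k/25.
\end{equation}

{\it Step 2: $\gamma$ meets neither $\Gamma$ nor any $K_j$ with $j\geq2k$.} Let $J$ be the set of $j\in[k,2k]$ such that $\gamma$ meets $K_j$. For $j\in J$ we have $d(z_j,z_k)\leq\ell+8\delta_k$. So $|t_j-t_k|=O(k^{-1/2})$, by \eqref{eq:short} and Lemma~\ref{lem:sheet}(iii).

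Since $\tau_{2k}-\tau_k\to0$, the range $[k,2k]$ splits into at most two blocks, on each of which $t_j$ is monotone with increments of size at least $\kappa\delta_{2k}$. Thus $J$ is contained in two intervals of length $O(k^{-1/2}/\delta_{2k})=o(k)$. Consequently $J$ misses an interval $[j_1,j_2]$ with integer endpoints such that $k<j_1<j_2\leq2k$ and $j_2-j_1\geq k/4$. Using $e_k\sim\Lambda k\delta_k^2$ and $\delta_{2k}\sim\delta_k/2$, we get
\begin{equation}\label{eq:gap}
e_{j_1}-e_{j_2}\geq\Lambda k\delta_{2k}^2/4\geq e_k/20.
\end{equation}

Suppose that $\gamma$ meets the compact set $\Gamma\cup\bigcup_{j>j_2}K_j$, and let $y'$ be the first point at which it does. By \eqref{eq:gradbound} and \eqref{eq:orders}, $f(y')\leq e_{j_2}+o(e_k)$. Let $u$ be the last point of $\gamma$, up to $y'$, which lies in $\bigcup_{i<j_1}K_i$. Between $u$ and $y'$ the curve avoids $Z$. Hence \eqref{eq:gain} and \eqref{eq:short} give $f(y')\geq e_{j_1}-e_k/25$. These two bounds contradict \eqref{eq:gap}. So $\gamma$ misses $\Gamma$ and every $K_j$ with $j\geq j_1$.

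{\it Step 3: the index increases.} Now let $u$ be the last point of $\gamma$ in $Z$, and let $w$ be the cost of $\gamma$ after $u$. By Step 2, $u\in K_j$ with $j<2k$. From \eqref{eq:gain} and \eqref{eq:eps},
\[
m\geq e_j-2\delta_j^2\geq e_{j+1}.
\]
Since $m\leq e_k-3\delta_k^2$, it follows that $j>k$. Moreover, \eqref{eq:compare} fails for this $j$, so $\ell\geq D(u,x)>\delta_j$.

{\it Step 4: $y=u$.} Otherwise $y\notin Z$. Move $y$ back along $\gamma$ by a small arc length $h$. This lowers $D(\cdot,x)$ by at least $W(y)h+o(h)$ and raises $f$ by at most $\|\grad f(y)\|h+o(h)$. Minimality of $y$ therefore gives
\begin{equation}\label{eq:first}
\lambda\ell\,V(y)\leq\|\grad f(y)\|.
\end{equation}
Put $r=d(y,z_j)$, so that $r\leq w+4\delta_j\leq1$. We distinguish three cases.

If $r<s_j$, then $V(y)\geq Hg_j/\delta_j$. Since $\ell>\delta_j$, the left side of \eqref{eq:first} exceeds $\bar\lambda Hg_j>2g_j$. This contradicts \eqref{eq:gradbound}.

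If $r\geq s_j$ and $f(y)\leq e_j+g_jr/8$, we use \eqref{eq:escape} and $V(y)\geq H\sqrt{\max\{r,g_j\}/r}$. By \eqref{eq:eps},
\[
\lambda\ell\,V(y)\geq\frac{\bar\lambda H^2}{200}\max\{r,g_j\}>g_j+Lr\geq\|\grad f(y)\|,
\]
which contradicts \eqref{eq:first}.

Finally, suppose that $r\geq s_j$ and $f(y)>e_j+g_jr/8$. Put $\ell'=D(z_j,x)$. Comparison with $z_j$ and the triangle inequality give
\begin{equation}\label{eq:last}
\frac{g_jr}{8}<\frac\lambda2\big(\ell'^2-\ell^2\big),\qquad\ell'\leq\ell-w+D(u,z_j).
\end{equation}
Thus $\ell'>\ell$, and \eqref{eq:cheap} gives $w<4\delta_j$. So $r<8\delta_j$, and then $\lambda\ell\leq2g_j/H$ by \eqref{eq:first} and \eqref{eq:gradbound}. From \eqref{eq:cheap} we also have $D(u,z_j)\leq w+r+s_j$, whence $\ell'\leq\ell+2r$. Substituting in \eqref{eq:last} and dividing by $r$, we obtain
\[
\frac{g_j}{8}<2\lambda(\ell+r)\leq\frac{g_j}{16}+16\tilde\lambda\delta_j.
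\]
This contradicts $\delta_j=o(g_j)$. Hence $y=u\in K_j$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:div}}
By Lemma~\ref{lem:Lp}, $W\in L^p_{\rm loc}$. Let $U$ be the interior of $K$ and let $\{x^i\}$ be a proximal sequence with $x^0\in U$. Lemma~\ref{lem:step} gives indices $j(i)$ with
\[
x^i\in K_{j(i)},\qquad j(i)<j(i+1)<2j(i).
\]
So the sequence is bounded, and $d(x^i,\Psi(t_{j(i)},0))\to0$. The numbers $\tau_{j(i)}$ tend to $+\infty$, with increments at most $\kappa j(i)\delta_{j(i)}\to0$. Therefore $t_{j(i)}$ accumulates at every point of $[0,t_0]$, and the set of accumulation points of $\{x^i\}$ is $\Gamma$. \qed

\begin{remark}
Outside $\Gamma$, the metric $W^2\langle\cdot,\cdot\rangle$ is smooth, and $f$ has the same gradient curves as before, up to parametrization. For $f(x)=x_1^2$ on $\mathbb{R}^n$ these are straight segments. So the oscillation does not come from the gradient field. The sequences satisfy assumptions {\bf H1}, {\bf H3} and {\bf H4} of \cite[Theorem 5.1]{BCO}, and $f$ is a KL function. Only {\bf H2}, that is \eqref{eq:H2}, fails.
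\end{remark}

\section{The exact threshold for subanalytic functions}\label{sec6}

We can now state the main result.

\begin{theorem}\label{th:main}
Let $f:M\to\mathbb{R}$ be nonconstant, subanalytic, bounded from below and $C^1$ with locally Lipschitz gradient. For $1\leq p<+\infty$, the following are equivalent.
\begin{itemize}
\item[(a)] For every quasi distance of class $L^p$, every bounded proximal sequence converges to a critical point of $f$.
\item[(b)] The same holds for every distance $D_W$, where $W\geq1$ is in $L^p_{\rm loc}$ and is smooth outside a point or a compact arc.
\item[(c)] $p\geq2n$ and the set $\displaystyle\Big\{x\in M:\ \theta_f(x)\geq\frac{p-2n+1}{p-n}\Big\}$ is locally finite.
\end{itemize}
\end{theorem}
\begin{proof}
Assume (c). The set in (c) is countable. At each point outside it, $f$ has the KL property with $\varphi(t)=Ct^{1-\nu}$ and $\nu q<1$. So Theorem~\ref{th:conv} gives (a). Clearly (a) implies (b). If $p\geq2n$, then (b) implies (c) by Theorem~\ref{th:div}.

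It remains to see that (b) fails for $p<2n$. Take a noncritical point $z$. Since $f$ is locally Lipschitz and bounded from below, $f(y)\geq f(z)-Cd(y,z)$ on $M$ for some $C$. Let $V=H(1+d(\cdot,z)^{-1/2})$ with $H\geq1$. Choose $W$ smooth on $M\setminus\{z\}$ with $V\leq W\leq2V$, and set $W(z)=1$. Then $W\in L^p_{\rm loc}$, the distance $D_W$ is finite, and $D_W^2(y,z)\geq4H^2d(y,z)$. If $2\bar\lambda H^2>C$, the proximal sequence starting at $z$ stays at $z$.
\end{proof}

\begin{remark}
Theorem~\ref{th:main} gives the following exact ranges for assertion (a).
\begin{itemize}
\item If $f$ is as in the theorem and its critical points are isolated, the range is $p\geq2n$.
\item Let $f(x)=|Ax-y|^2$ on $\mathbb{R}^n$, with $A\neq0$ and $\ker A\neq\{0\}$. Then $\theta_f=1/2$ at every minimizer, and the range is $p>3n-2$.
\item Let $f(x)=x_1^{2m}$ on $\mathbb{R}^n$, with $m$ a positive integer. Then $\theta_f=1-1/(2m)$ on $\{x_1=0\}$, and the range is $p>n+2m(n-1)$.
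\end{itemize}
By the last example, no finite $p$ serves for all convex polynomials.
\end{remark}

\section{Conclusion}

For the exact proximal point method, convergence to a critical point extends to unbounded metrics. For nonconstant subanalytic functions which are bounded from below and have locally Lipschitz gradient, we found exactly how far it extends on the $L^p$ scale, and we showed that conformal metrics already attain the threshold.

Two questions are not settled here. We proved sharpness of the condition $\varphi'\in L^q$ only for the power desingularizing functions that arise from this class of objectives. For $p<2n$ we showed that a limit may fail to be critical, but we did not determine when a limit must exist.

\begin{thebibliography}{99}

\bibitem{AB} H. Attouch, J. Bolte, On the convergence of the proximal algorithm for nonsmooth functions involving analytic features, Math. Program. 116 (2009), 5--16.

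\bibitem{ABS} H. Attouch, J. Bolte, B. F. Svaiter, Convergence of descent methods for semi-algebraic and tame problems, Math. Program. 137 (2013), 91--129.

\bibitem{BCO} G. C. Bento, J. X. da Cruz Neto, P. R. Oliveira, Convergence of inexact descent methods for nonconvex optimization on Riemannian manifolds, arXiv:1103.4828.

\bibitem{BMMN} G. C. Bento, B. S. Mordukhovich, T. S. Mota, Yu. Nesterov, Convergence of descent optimization algorithms under Polyak-\L ojasiewicz-Kurdyka conditions, arXiv:2407.00812.

\bibitem{BM} E. Bierstone, P. D. Milman, Semianalytic and subanalytic sets, Publ. Math. IH\'ES 67 (1988), 5--42.

\bibitem{BDL} J. Bolte, A. Daniilidis, A. Lewis, The \L ojasiewicz inequality for nonsmooth subanalytic functions with applications to subgradient dynamical systems, SIAM J. Optim. 17 (2007), 1205--1223.

\bibitem{BDLM} J. Bolte, A. Daniilidis, O. Ley, L. Mazet, Characterizations of \L ojasiewicz inequalities: subgradient flows, talweg, convexity, Trans. Amer. Math. Soc. 362 (2010), 3319--3363.

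\bibitem{DMP} L. Dello Schiavo, J. Maas, F. Pedrotti, Local conditions for global convergence of gradient flows and proximal point sequences in metric spaces, arXiv:2304.05239.

\bibitem{DKO} S. T. Dinh, K. Kurdyka, P. Orro, Gradient horizontal de fonctions polynomiales, Ann. Inst. Fourier 59 (2009), 1999--2042.

\bibitem{F} P. M. N. Feehan, Resolution of singularities and geometric proofs of the \L ojasiewicz inequalities, Geom. Topol. 23 (2019), 3273--3313.

\bibitem{FO} O. P. Ferreira, P. R. Oliveira, Proximal point algorithm on Riemannian manifolds, Optimization 51 (2002), 257--270.

\bibitem{G} V. Grandjean, Gradient trajectories for plane singular metrics I: oscillating trajectories, arXiv:1205.6749.

\bibitem{I} A. D. Ioffe, Metric regularity and subdifferential calculus, Russian Math. Surveys 55 (2000), 501--558.

\bibitem{LT} A. S. Lewis, T. Tian, Identifiability, the KL property in metric spaces, and subgradient curves, arXiv:2205.02868.

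\bibitem{MOS} F. G. Moreno, P. R. Oliveira, A. Soubeyran, A proximal algorithm with quasi distance. Application to habit's formation, Optimization 61 (2012), 1383--1403.

\bibitem{RW} R. T. Rockafellar, R. J.-B. Wets, Variational Analysis, Springer, Berlin, 1998.

\end{thebibliography}

\end{document}
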